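\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cmid}{\,|\,}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{exm}[thm]{Example}
\newtheorem{run}{Example}
\renewcommand{\therun}{R\arabic{run}}

\title{Freezing the Past in the Frugal Parameterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A frugal parameterization describes a distribution by its past, a causal margin and a measure of association. The main theorem of Evans and Didelez asserts that it is smooth and regular exactly when its non-causal counterpart is, and that it inherits variation independence. Read literally, the equivalence fails in both directions, even for three binary variables.

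We give a short proof of a corrected statement, on arbitrary state spaces and with unbounded weights. The idea is to hold the past fixed, after which the two models differ only in the measure against which one kernel is integrated. The correction is that the non-causal parameterization must be examined at the reweighted distribution. We also replace the unspecified regularity conditions of the original by a single integrability condition, which is necessary for the conclusion. The claim about variation independence holds as stated.
\end{abstract}

\section{Introduction}

Causal questions often concern a population whose treatments and covariates are distributed differently from those in the data. \citet{ed} proposed to model the outcome in that population directly, and to complete the model with a copula or an odds ratio. Their Theorem 3.1 says that doing so costs nothing in smoothness, regularity or variation independence.\footnote{Our numbering follows the arXiv version of their paper.} A running example shows what is involved.

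\begin{run}\label{run:one}
Let $X$ be a treatment, $Y$ an outcome, and $Z$ a covariate that is standard normal among the untreated. Suppose that under any treatment this group would have $N(\beta,1)$ outcomes, joined to $Z$ by a Gaussian copula with correlation $\phi$. In both the target population and the observed one,
\begin{equation}\label{eq:run}
Y \mid Z=z,\, X=x \;\sim\; N(\beta+\phi z,\; 1-\phi^2).
\end{equation}
At $\phi=0$ the score for $\phi$ is therefore $Z(Y-\beta)$ in both populations. Its second moment is $1$ in the first and $\E Z^2$ in the second. Reweighting leaves this score unchanged, but may affect its integrability.
\end{run}

\subsection{Contribution of this Paper}

Our proof rests on the identity
\[
\log p_{ZXY}-\log p_{ZX} \;=\; \log p_{Y|ZX} \;=\; \log p^*_{ZXY}-\log p^*_{ZX},
\]
where a star marks the reweighted distribution. The two pasts $p_{ZX}$ and $p^*_{ZX}$ are smooth, so each joint model is smooth when the middle term is. They are regular, so a direction with zero score cannot move the past; and in directions that fix the past, the two scores are equal. For positive distributions on a finite set, this is the whole argument for the equivalence. Section \ref{sec:main} carries it out in general, using only dominated convergence and Vitali's theorem.

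We do not prove the printed equivalence in its literal sense, because in that sense it is false. Our statement differs from it in two ways, and both are forced.
\begin{enumerate}
\item The causal parameterization at $p_{ZXY}$ is compared with the ordinary one \emph{at $p^*_{ZXY}$}, on the family of reweighted distributions. If the ordinary one is examined on the observational model instead, both implications can fail (Example \ref{exm:binary}).
\item Evans and Didelez assume standard regularity conditions without listing them. We use one condition, of uniform integrability. It cannot be dropped (Example \ref{run:three}), and it holds whenever both parameterizations are smooth.
\end{enumerate}

The simplification is that the weight $p^*_{ZX}/p_{ZX}$ disappears from the proof. We need not show that it is smooth or integrable, or study the effect of multiplying by it. Written out in full, our proof is not shorter than the printed one, which asserts that this multiplication preserves smoothness and regularity. Example \ref{run:three} shows that it need not.

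\subsection{Existing Work}

The frugal parameterization has since been used to build generative models \citep{flows,freng}. We know of no other proof or correction of the theorem, though we have not seen the text of the discussion published with it.

The ingredients below are not new. Evans and Didelez point out that the two distributions share the kernel $p_{Y|ZX}$, and use a parameter cut \citep{bn} when fitting marginal structural models. Our argument for variation independence is theirs, written as an identity between sets. Splitting a score into marginal and conditional parts is routine in semiparametric theory \citep{bkrw}, and the use of uniform integrability to obtain differentiability in quadratic mean is classical \citep[see][]{lecam}.

The closest arguments we know are those of \citet{ll} and \citet{prk}. The first transfers differentiable submodels between distributions with common conditionals, assuming a density ratio bounded above and below. The second gives integrability conditions for the smoothness of regression models with a fixed covariate distribution, and notes the difficulty caused by heavy-tailed covariates.

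Section \ref{sec:frugal} fixes notation, Section \ref{sec:main} contains the theorem and its proof, and Section \ref{sec:counter} gives the counterexamples. We close with a discussion in Section \ref{sec:con}. Three textbook results that we use are stated in Appendix \ref{sec:app}.

\section{The Frugal Parameterization}\label{sec:frugal}

Write $S=(Z,X)$, and call its distribution the \emph{past}. Densities are taken with respect to a product $\mu_S\cdot\mu_Y$ of $\sigma$-finite measures, and parameter sets are open subsets of Euclidean space. For a function of $(s,y)$, the norm $\|\cdot\|_Y$ is that of $L^2(\mu_Y)$ with $s$ held fixed.

A family of densities $q_u$ is \emph{smooth} at $u=0$ if it is differentiable in quadratic mean, that is,
\[
\sqrt{q_u}=\sqrt{q_0}+\tfrac12\,u^T\dot\ell\,\sqrt{q_0}+o(|u|)\qquad\text{in } L^2,
\]
for a \emph{score} $\dot\ell\in L^2(q_0)$. It is \emph{regular} if, in addition, the Fisher information is nonsingular. Equivalently, $u^T\dot\ell=0$ almost surely only when $u=0$. By the chain rule, both properties survive composition with a $C^1$ immersion, and in particular a change of coordinates.

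\subsection{Ordinary and Cognate Parameters}

The ordinary parameter is $\theta=(\theta_{ZX},\theta_{Y|X},\phi_{YZ|X})$, which we shorten to $(a,b)$ with $b=(\beta,\phi)$. Here $a\in\Theta_{ZX}$ indexes a smooth and regular family of pasts $f_a$, and $\beta$ indexes a model for $p_{Y|X}$. The last piece $\phi$ is an association measure, meaning that together with the past and $p_{Y|X}$ it determines the joint distribution.

Given a kernel $w(z\cmid x)$ and a density $p^*_X$, the \emph{causal distribution} is
\[
p^*_{ZXY}=p^*_{ZX}\cdot p_{Y|ZX},\qquad p^*_{ZX}=p^*_X\cdot w .
\]
For instance, $w=p_Z$ gives a marginal structural model, while $w=p_{Z|X}(\cdot\cmid 0)$ gives the effect on the untreated. The \emph{cognate} parameter $\theta^*$ of $p_{ZXY}$ consists of $a$ and the value that $b$ takes at $p^*_{ZXY}$. Both $\theta$ and $\theta^*$ have three separate pieces by construction, and each is called \emph{frugal} if it parameterizes the joint distribution smoothly and regularly.

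\subsection{Variation Independence}

Let $\Theta$ and $\Theta^*$ be the ranges of $\theta$ and $\theta^*$. The following property may be asked of either.
\begin{itemize}
\item[A1.] The association parameter is variation independent of the other two: the range has the form $G\times\Phi$, with $(a,\beta)\in G$ and $\phi\in\Phi$.
\end{itemize}

\section{Main Result}\label{sec:main}

We take two assumptions from Evans and Didelez.
\begin{itemize}
\item[A2.] The causal past $p^*_{ZX}$ has parameter $\eta(a)$ in a smooth and regular family, where $\eta$ is $C^1$ and of constant rank.
\item[A3.] For each $a$, the pasts $p_{ZX}$ and $p^*_{ZX}$ have the same null sets.
\end{itemize}
Their A2 asks for two derivatives. Their A3 states $p_{ZX}\ll p^*_{ZX}$ at the true distribution, which may be any member of the model. The reverse relation is the positivity that they assume throughout (their Remark 1.5), without which $p_{ZXY}$ need not determine $\theta^*$. As in their paper, the inclusion $\eta(\Theta_{ZX})\subseteq\Theta_{ZX}$ means that the causal past is $f_{\eta(a)}$; we assume it only where stated.

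A density $f_a k$ has $\theta^*=(a,b)$ exactly when $p^*_{ZX}k$ is the distribution with past $p^*_{ZX}$ and ordinary parameter $b$. This fixes the kernel $k$ almost everywhere under $p^*_{ZX}$, and hence under $f_a$. So such a density exists precisely when that distribution does, and it is then unique.

Now fix a value of $\theta^*$ and make it the origin. By the constant rank theorem there are local coordinates $a=(e,c)$ in which the causal past depends only on $e$, and forms a smooth and regular family $g_e$. With $t=(e,b)$, the two models are
\begin{equation}\label{eq:two}
p^*_{ZXY}=g_e\,k_t,\qquad\qquad p_{ZXY}=f_{e,c}\,k_t ,
\end{equation}
where we take $k_t(\cdot\cmid s)$ to be a probability density for every $s$. In the first model, $(e,b)$ is just the ordinary parameter of $p^*_{ZXY}$.

\begin{dfn}
We say that $\theta$ is \emph{frugal at} $p^*_{ZXY}$ if the first model in (\ref{eq:two}) is smooth and regular at the origin, and that $\theta^*$ is \emph{frugal at} $p_{ZXY}$ if the second is.
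\end{dfn}

Put $D_t=(\sqrt{k_t}-\sqrt{k_0})/|t|$, and say that a sequence $t_n\to0$ has \emph{direction} $h$ if $t_n/|t_n|\to h$. Our regularity condition on a past $\pi$ is the following.
\begin{itemize}
\item[U$(\pi)$.] Along each sequence $t_n\to0$ that has a direction, the variables $\|D_{t_n}\|_Y^2$ are uniformly integrable when $S\sim\pi$.
\end{itemize}

\begin{thm}\label{thm:main}
Assume A2 and A3.
\begin{enumerate}
\item[(i)] Under U$(g_0)$ and U$(f_0)$, $\theta$ is frugal at $p^*_{ZXY}$ if and only if $\theta^*$ is frugal at $p_{ZXY}$.
\item[(ii)] These conditions are necessary: the first statement in (i) implies U$(g_0)$, and the second implies U$(f_0)$.
\item[(iii)] If $\theta$ satisfies A1 and $\eta(\Theta_{ZX})\subseteq\Theta_{ZX}$, then $\theta^*$ satisfies A1.
\end{enumerate}
\end{thm}

\begin{proof}
Write either model in (\ref{eq:two}) as $\pi_a k_t$, with $a=e$ for the first. Let $\sigma$ be the score of $\pi_a$, and take expectations under $\pi_0$.

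\emph{Freezing the past.} Multiplying a function of $s$ by $\sqrt{k_t}$ preserves its $L^2$ norm, so uniformly in $t$,
\[
\sqrt{\pi_a k_t}-\sqrt{\pi_0 k_t}=\tfrac12\,a^T\sigma\sqrt{\pi_0 k_t}+o(|a|).
\]
If either model on the left is smooth, then both are $L^2$-continuous at the origin, so $H_t=\|\sqrt{k_t}-\sqrt{k_0}\|_Y\to0$ in probability. Since $H_t\le2$, dominated convergence gives $\E|\sigma|^2H_t^2\to0$, and we may replace $k_t$ by $k_0$ on the right. Hence $\pi_a k_t$ is smooth if and only if the frozen model $\pi_0k_t$ is, and they have the same score for $b$.

\emph{Exchanging the pasts.} By compactness of the unit sphere, $\pi_0k_t$ is smooth with score $\kappa$ if and only if
\begin{equation}\label{eq:conv}
\big\|D_{t_n}-\tfrac12\,h^T\kappa\sqrt{k_0}\big\|_Y\longrightarrow0
\end{equation}
in $L^2(\pi_0)$ whenever $t_n\to0$ with direction $h$. By Vitali's theorem, this says that U$(\pi_0)$ holds and that (\ref{eq:conv}) holds in probability. This proves (ii). Convergence in probability is the same under $f_0$ and $g_0$, by A3. So under the conditions of (i), if one model in (\ref{eq:two}) is smooth then so is the other, with the same score $\kappa_b$ for $b$.

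\emph{Regularity.} The triangle inequality gives $|\sqrt{\pi_a}-\sqrt{\pi_0}|\le\|\sqrt{\pi_ak_t}-\sqrt{\pi_0k_0}\|_Y$. If the joint score vanishes in a direction $(a,b)$, it follows that $\sqrt{\pi_{\epsilon a}}-\sqrt{\pi_0}=o(\epsilon)$ in $L^2$, and so $a=0$ because the past is regular. Each model is therefore regular exactly when no $b\ne0$ has $b^T\kappa_b=0$ almost surely. By A3 this is the same condition for both, which proves (i).

\emph{Variation independence.} In the original coordinates, if $\Theta=G\times\Phi$ then
\[
\Theta^*=\{(a,b):(\eta(a),b)\in\Theta\}=\{(a,\beta):(\eta(a),\beta)\in G\}\times\Phi. \qedhere
\]
\end{proof}

Applications use the implication from $\theta$ to $\theta^*$, and we can now say exactly when it holds.

\begin{cor}\label{cor:global}
Assume A2, A3 and $\eta(\Theta_{ZX})\subseteq\Theta_{ZX}$, and let $\theta$ be frugal throughout $\Theta$. Then $\theta^*$ is frugal at precisely those points where U$(f_0)$ holds. These include every point at which $p_{ZX}/p^*_{ZX}$ is bounded.
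\end{cor}

\begin{proof}
The first model in (\ref{eq:two}) is the ordinary model composed with an immersion, so $\theta$ is frugal at $p^*_{ZXY}$ and U$(g_0)$ holds. Parts (i) and (ii) now give the first claim. If $f_0\le Mg_0$ for a constant $M$, then U$(g_0)$ implies U$(f_0)$.
\end{proof}

\begin{rmk}
The ratio in Corollary \ref{cor:global} is bounded if $S$ takes finitely many values. It is also bounded for any marginal structural model with finitely many treatment levels, since it then equals $p_{X|Z}/p^*_X$. If the reciprocal is bounded too, then U$(f_0)$ and U$(g_0)$ are equivalent, and by (ii) neither need be assumed in (i). For unbounded weights, it suffices that $\|D_t\|_Y\le m(s)$ for small $t$, with $m$ square integrable under both pasts.
\end{rmk}

\begin{run}
Suppose that $k_t$ is a normal linear regression on $s$, such as (\ref{eq:run}), whose coefficients and variance $v_t>0$ are differentiable in $t$. The squared $L^2$ distance between the root densities of $N(m,v)$ and $N(m',v)$ is
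\[
2-2\exp\{-(m-m')^2/(8v)\}\le (m-m')^2/(4v),
\]
and changing the variance adds a distance $O(|t|)$ that does not depend on $s$. Hence $\|D_t\|_Y\le M(1+|s|)$, and U$(\pi)$ holds for every past with finite second moments. This covers the multivariate Gaussian model, whose weights are typically unbounded.
\end{run}

\section{Counterexamples}\label{sec:counter}

The printed theorem claims that, under A2 and A3, $\theta$ is frugal for the observational model if and only if $\theta^*$ is. In the examples below A1--A3 hold, all densities are positive, and the past, the margin and the copula each form a smooth and regular family. For brevity $\eta$ is constant. To give it positive rank, append to $X$ an independent Bernoulli variable with unknown mean, and leave that variable unchanged by the reweighting.

\subsection{Where the Ordinary Parameter is Examined}

Our first example is a polynomial model on eight points, so integrability plays no part.

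\begin{exm}\label{exm:binary}
Fix $\delta\in\{0,\frac14\}$ and put $r(u)=(u-\frac12)^2-\delta^2$. For $|\phi|<\frac12$, consider the following variant of the Farlie--Gumbel--Morgenstern copula:
\[
C_\phi(u,v)=uv+u(1-u)\,v(1-v)\,\{\phi^3+\phi\, r(u)^2\}.
\]
Since $|r|\le\frac14$ and $|r'|\le1$, its density is a polynomial lying within $\frac18+\frac1{32}+\frac1{16}$ of $1$. Also $\partial C_\phi/\partial\phi$ is never identically zero. This is therefore a smooth and regular family of copulas.

Let $X$ be uniform on $\{-1,1\}$, and let $Z$ and $Y$ be binary with
\[
P(Z=0\cmid x)=u_x=\tfrac12+ax,\qquad P(Y=0\cmid x)=\beta,
\]
where $|a|<\frac12$ and $0<\beta<1$. Join them by the copula, so that
\[
P(Z=0,Y=0\cmid x)=C_\phi(u_x,\beta)=u_x\beta+(\tfrac14-a^2)\,\beta(1-\beta)\,\gamma,
\qquad \gamma=\phi^3+\phi\,(a^2-\delta^2)^2 .
\]
The cell probabilities are positive polynomials in $(a,\beta,\gamma)$, and these three quantities are in turn smooth functions of the cell probabilities. As $\gamma$ is strictly increasing in $\phi$, the parameter $\theta$ is identified and smooth. It is regular exactly where
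\[
\partial\gamma/\partial\phi=3\phi^2+(a^2-\delta^2)^2\neq0 .
\]

Now take the marginal structural model, with $w=p_Z$ and $p^*_X=p_X$. The causal past is uniform, so $\eta\equiv0$. Under $\theta^*$ the past is indexed by $a$, and the kernel is indexed separately by $\beta$ and $\phi^3+\phi\,\delta^4$. So $\theta^*$ is smooth, and it is regular exactly where $3\phi^2+\delta^4\neq0$.
\begin{enumerate}
\item[(a)] Let $\delta=\frac14$ and $\Theta_{ZX}=(-\frac12,\frac12)$. Then $\theta^*$ is frugal everywhere, but $\theta$ is not regular at $a=\frac14$, $\phi=0$.
\item[(b)] Let $\delta=0$ and $\Theta_{ZX}=(0,\frac12)$. Then $\theta$ is frugal everywhere, but $\theta^*$ is not regular at $\phi=0$.
\end{enumerate}
Thus both implications fail. The inclusion $\eta(\Theta_{ZX})\subseteq\Theta_{ZX}$ holds in (a). It fails in (b), but the printed equivalence does not assume it.
\end{exm}

\subsection{Integrability}

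Even with the inclusion, the implication from $\theta$ to $\theta^*$ can fail if U$(f_0)$ is omitted.

\begin{run}\label{run:three}
Return to Example \ref{run:one}, with the past
\[
P(X=x)=2^{-x-1}\quad(x=0,1,2,\ldots),\qquad Z\mid X=x\sim N(0,\exp(2ax)),\qquad a\in\mathbb R .
\]
Take $w=p_{Z|X}(\cdot\cmid0)$ and $p^*_X=p_X$. Then $\eta\equiv0$, and the inclusion holds.

In the ordinary model, $V=Z\exp(-aX)$ and $W=Y-\beta$ are standard bivariate normal with correlation $\phi$, independently of $X$. The scores for $a$ and $\beta$ are
\[
X\left\{\frac{V(V-\phi W)}{1-\phi^2}-1\right\}\qquad\text{and}\qquad\frac{W-\phi V}{1-\phi^2}.
\]
The score for $\phi$ is a quadratic in $(V,W)$, in which $VW$ has coefficient $(1+\phi^2)/(1-\phi^2)^2$. The information is finite and continuous, so the model is smooth by F3 in Appendix \ref{sec:app}. Only the first score involves $X$, and the other two have different degrees, so they are linearly independent. Hence $\theta$ is frugal everywhere. The past, with score $X(V^2-1)$, is smooth and regular for the same reasons.

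Under $\theta^*$ the kernel is (\ref{eq:run}). Suppose that this model were smooth at a point with $\phi=0$. An $L^2$ limit is an almost everywhere limit along a subsequence, so the score for $\phi$ would be the pointwise derivative $Z(Y-\beta)$. But
\[
\E\,Z^2(Y-\beta)^2=\E Z^2=\sum_{x\ge0}2^{-x-1}\exp(2ax)=\infty\qquad\text{for } a\ge\tfrac12\log2 ,
\]
whereas a score must be square integrable. So $\theta^*$ is not frugal, although the weight $p^*_{ZX}/p_{ZX}$ is positive and analytic in $a$.
\end{run}

\section{Discussion and Conclusion}\label{sec:con}

Frugality has two parts. The first is that the kernel of the outcome is differentiable in probability, with linearly independent scores for the margin and the association. This depends on the past only through its null sets, so reweighting cannot disturb it. The second is uniform integrability, which reweighting can destroy.

For most uses of the frugal parameterization the consequences are mild. The association measure should be regular at the causal past, and the observed covariates should not have much heavier tails than the reweighted ones. For a marginal structural model with finitely many treatment levels, the second requirement is automatic. Existence and uniqueness of the joint distribution, which are what simulation relies on, need neither requirement.

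\appendix

\section{Standard Results}\label{sec:app}

\begin{itemize}
\item[F1.] \emph{Constant rank theorem} \citep[Theorem 9.32]{rudin}. If $\eta$ is $C^1$ with Jacobian of constant rank $r$, then near any point there are $C^1$ coordinates $a=(e,c)$, with $e\in\mathbb R^r$, such that $\eta(a)=\iota(e)$ for an injective $C^1$ immersion $\iota$.

\item[F2.] \emph{Vitali's theorem} \citep[Chapter 4]{kal}. Let $V_n$ and $V$ be random elements of a Hilbert space, with $\E\|V_n\|^2<\infty$. Then $\E\|V_n-V\|^2\to0$ if and only if $\|V_n-V\|\to0$ in probability and the variables $\|V_n\|^2$ are uniformly integrable. In that case $\E\|V\|^2<\infty$. This follows from the real-valued statement applied to the norms, using $\|V_n-V\|^2\le2\|V_n\|^2+2\|V\|^2$.

\item[F3.] \emph{A criterion for smoothness} \citep[Lemma 7.6]{vdv}. If $u\mapsto\sqrt{q_u}$ is continuously differentiable at every sample point, and the Fisher information is finite and continuous in $u$, then the family is differentiable in quadratic mean with the usual score. We use this only for the examples.
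\end{itemize}

\end{document}
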